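# How Much of the Possible Saving Does a Variable Selection Criterion Secure?

Claude

*Autonomous unpublished manuscript*

## Abstract

A decision table on $L$ binary variables can always be converted to a tree with at most $2^L-1$ internal nodes. We call the amount by which a tree falls below this number its *saving*. For completely specified tables and unit test costs, we ask what fraction of the optimum saving is guaranteed by the activity, entropy and discriminant criteria $\Gamma_A$, $\Gamma_H$, $\Gamma_D$ of Miyakawa and Otsu. The worst-case fraction for $\Gamma_A$ is $(1+o(1))/\sqrt{2\pi L}$ for two actions and $(1+o(1))/L$ for three or more. For $\Gamma_H$ and $\Gamma_D$ it is $O(2^{-L})$. These statements hold however ties are broken. The two-action guarantee comes from an isoperimetric inequality in terms of the distance of the table from parity. The matching tables are built from a coalescing random walk.

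## 1. Introduction

A variable selection method (VSM) builds a decision tree from the top, choosing each test variable by a criterion. Miyakawa and Otsu [MiO90] compared three such criteria. They found that $\Gamma_A$ has formal properties complementary to those of $\Gamma_H$ and $\Gamma_D$, and that it is slightly better in experiments. They asked whether the performance of the criteria relative to the optimum, and the identity of the best one, could be established by proof.

For the ratio of tree sizes, later work is discouraging. The criterion $\Gamma_A$ is the rule now known as splitting on the most influential variable. Fiat and Pechyony [FiP04] proved it optimal for linear threshold functions and read-once DNF formulas. However, Blanc, Lange and Tan [BLT20, Theorems 4(a) and 6(a)] gave functions, even monotone ones, that have trees of size $\Theta(L)$ and on which it builds trees of size $2^{\Omega(L)}$. Their positive results concern trees that are allowed to make errors.

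We keep the trees exact and ask a different question. *If a good order of testing removes many nodes from the complete tree, how many must the criterion remove?* This way of measuring a heuristic is familiar from the compression of superstrings [TaU88] and from differential approximation [DeP96]. We know of no earlier application to these criteria. For completely specified tables, the worst-case fraction of the optimum saving is as follows, for every way of breaking ties.

| criterion | two actions | three or more actions |
|---|---|---|
| $\Gamma_A$ | $(1+o(1))/\sqrt{2\pi L}$ | $(1+o(1))/L$ |
| $\Gamma_H,\ \Gamma_D$ | $O(2^{-L})$ | $O(2^{-L})$ |

Thus $\Gamma_A$ has a guarantee on all such tables, and in this sense it is the best of the three. The main result is the entry for $\Gamma_A$ and two actions, including its constant. The influence theorem of Kahn, Kalai and Linial [KKL88] would give only the order $(\log L)/L$ there (Note 3.7).

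Several ingredients have precedents. Multiplication by parity is used in [GoL92]. Our isoperimetric inequality is close in spirit to Harper's theorem [Har66], and closest to the work of Lichtenstein, Linial and Saks [LLS89], in which Hamming balls are extremal for a player who intervenes in bits revealed in a fixed order. Its proof is a two-point concavity induction, as in [Bob97]. The weakness of entropy on parity is well known and appears in [MiO90, Example 4.9]. Addressing constructions were used against greedy criteria in [BLQT21]. The walk of Section 4.3 is a discrete form of Tanaka's equation (cf. [Haj12]).

## 2. Definitions and Preliminaries

### 2.1. Tables, trees and savings

An $L$-ary *table* is a map $f$ from all of $\{0,1\}^L$ to a set of at most $K$ *actions*. A *subtable* is obtained by fixing some variables, and its *arity* is the number of free variables. *Dividing* $f$ by a variable $i$ gives the subtables $fi^0$ and $fi^1$.

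A *tree* for a constant table is a leaf. A tree for any other table consists of a root variable $i$ and trees $T_0,T_1$ for $fi^0,fi^1$. The *cost* $|T|$ is the number of internal nodes. The *saving* is
$$s(T):=2^L-1-|T|=\sum_{C}(|C|-1),$$
where $C$ runs over the leaves, regarded as subcubes. If $T$ is not a leaf, then $s(T)=s(T_0)+s(T_1)$. We write $S(f)$ for the saving of a minimum-cost tree.

### 2.2. The three criteria

An *$i$-pair* consists of two vectors that differ only in variable $i$. It is *inactive* if their actions agree, and *active* otherwise. Let $I_i=I_i(f)$ be the number of inactive $i$-pairs. Let $N_j$ count the vectors with the $j$-th action, and let $N_j^{is}$ count those among them with $x_i=s$. The sums below run over the actions that occur.

* $\Gamma_A$ maximizes the number of active $i$-pairs, that is, it minimizes $I_i$.
* $\Gamma_H$ minimizes $H_i=-\frac12\sum_{s,j}p_j^{is}\log p_j^{is}$, where $p_j^{is}=N_j^{is}/2^{L-1}$.
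* $\Gamma_D$ maximizes $\sigma_{Bi}^2=\sum_j (N_j/2^L)\,(N_j^{i1}/N_j-1/2)^2$.

A *$\Gamma$-tree* is a tree in which every test variable is a best one, according to $\Gamma$, for the subtable at its node. We define the *saving coefficients*
$$\rho^-_\Gamma(L,K):=\min_f\min_T\frac{s(T)}{S(f)},\qquad \rho^+_\Gamma(L,K):=\min_f\max_T\frac{s(T)}{S(f)}.$$
Here $f$ runs over the tables with $S(f)>0$, and $T$ over the $\Gamma$-trees for $f$. The worst case of any tie-breaking rule lies between these two numbers. We shall bound $\rho^-$ from below and $\rho^+$ from above.

### 2.3. The twist of a two-action table

When there are two actions we call them $+1$ and $-1$. Let $\chi(x)=(-1)^{x_1+\dots+x_L}$. The *twist* of $f$ is $g=\chi f$. The twist of a subtable is, up to sign, the corresponding restriction of $g$.

A pair is inactive in $f$ exactly when $g$ changes on it. Let $\mathrm{Inf}_i(g)$, the *influence* of $i$, be the fraction of $i$-pairs on which $g$ changes. Then
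$$I_i(f)=2^{L-1}\,\mathrm{Inf}_i(g),$$
so $\Gamma_A$ selects a *least* influential variable of the twist.

Let $d(f)$ be the smaller of $|g^{-1}(1)|$ and $|g^{-1}(-1)|$. This is the Hamming distance from $f$ to the nearer of $\chi$ and $-\chi$.

**Lemma 2.1.** *A two-action table satisfies $S(f)\le 2d(f)$.*

*Proof.* On a leaf of positive arity, $g$ takes each of its two values at half of the vectors. Hence such leaves contain at most $2d(f)$ vectors in total. □

## 3. Guarantees for the activity criterion

### 3.1. Any number of actions

**Lemma 3.1.** *For $L\ge1$, every $\Gamma_A$-tree satisfies $s(T)\ge\max_j I_j(f)$.*

*Proof.* We use induction on $L$. If $f$ is constant, then $s(T)=2^L-1\ge2^{L-1}$. If $L=1$ and $f$ is not constant, then $I_1=0$. Otherwise the root variable $i$ minimizes $I_i$, so the maximum is attained at some $j\ne i$. Then
$$I_j(f)=I_j(fi^0)+I_j(fi^1)\le s(T_0)+s(T_1)=s(T).\qquad\square$$

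**Theorem 3.2.** *For $L\ge2$ and any number of actions, every $\Gamma_A$-tree satisfies $s(T)\ge S(f)/(L-1)$.*

*Proof.* We may assume that $f$ is not constant. Consider a minimum tree. A leaf of arity $k$ contains $k2^{k-1}\ge2^k-1$ pairs. All of them are inactive, and none is in the direction of the root variable. Thus $S(f)\le(L-1)\max_jI_j$, and Lemma 3.1 applies. □

### 3.2. Two actions

Put $V(L,k)=\sum_{j\le k}\binom Lj$, where binomial coefficients outside their usual range are zero. For $L\ge1$, let $\Phi_L$ be the piecewise linear function on $[0,2^L]$ with break points
$$\Phi_L(V(L,k))=\binom{L-1}{k},\qquad k=-1,0,\dots,L .$$
This equation then holds for every integer $k$.

**Lemma 3.3.** *The function $\Phi_L$ is concave, $\Phi_L(0)=0$, and $\Phi_L(2^L-v)=\Phi_L(v)$. Its maximum is $\Phi_L(2^{L-1})=\binom{L-1}{\lfloor (L-1)/2\rfloor}$.*

*Proof.* The slope between $V(L,k-1)$ and $V(L,k)$ is
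$$\frac{\binom{L-1}k-\binom{L-1}{k-1}}{\binom Lk}=\frac{L-2k}{L},$$
which decreases with $k$. The symmetry follows from $2^L-V(L,k)=V(L,L-1-k)$. A symmetric concave function is largest at the midpoint, and the maximum of $\Phi_L$ is its largest value at a break point. □

**Lemma 3.4.** *Let $L\ge2$, let $v_0,v_1\in[0,2^{L-1}]$, and put $v=v_0+v_1$. If $|v_0-v_1|\le\Phi_L(v)$, then*
$$\Phi_{L-1}(v_0)+\Phi_{L-1}(v_1)\ge\Phi_L(v).$$

*Proof.* Put $v_\pm=(v\pm\Phi_L(v))/2$. If $v=V(L,k)$, then Pascal's rule gives $v_+=V(L-1,k)$, $v_-=V(L-1,k-1)$ and
$$\Phi_{L-1}(v_+)+\Phi_{L-1}(v_-)=\Phi_L(v).\tag{1}$$
As $v$ moves between consecutive break points of $\Phi_L$, each of $v_\pm$ moves linearly between consecutive or equal break points of $\Phi_{L-1}$. Hence $v_\pm\in[0,2^{L-1}]$ and (1) holds for every $v$.

The numbers $v_0,v_1$ lie between $v_-$ and $v_+$ and have the same sum. The assertion follows by concavity. □

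**Theorem 3.5.** *For a two-action table, every $\Gamma_A$-tree satisfies $s(T)\ge\Phi_L(d(f))$.*

*Proof.* Let $v=|g^{-1}(1)|$. By symmetry $\Phi_L(d(f))=\Phi_L(v)$, and the sign of a twist does not matter. We use induction on $L$. If $f$ is constant, then $s(T)=2^L-1\ge\Phi_L(v)$. If $L=1$ and $f$ is not constant, then $d(f)=0$.

Otherwise let $i$ be the root variable. If $I_i\ge\Phi_L(v)$, then Lemma 3.1 gives the assertion. Suppose that $I_i<\Phi_L(v)$, and let $v_s$ count the vectors with $g=1$ and $x_i=s$. Since $g$ is constant on each active $i$-pair, $|v_0-v_1|\le I_i$. By induction and Lemma 3.4,
$$s(T)=s(T_0)+s(T_1)\ge\Phi_{L-1}(v_0)+\Phi_{L-1}(v_1)\ge\Phi_L(v).\qquad\square$$

**Theorem 3.6.** *For every $L\ge1$,*
$$\rho_A^-(L,2)\ge2^{-L}\binom{L-1}{\lfloor (L-1)/2\rfloor}.$$
*The right side is $(1+o(1))/\sqrt{2\pi L}$.*

*Proof.* Since $d(f)\le2^{L-1}$, concavity gives $\Phi_L(d(f))\ge d(f)\,\Phi_L(2^{L-1})/2^{L-1}$. Now use Theorem 3.5, Lemma 2.1 and Stirling's formula. □

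**Note 3.7.** By [KKL88], a Boolean function whose rarer value has frequency $\mu$ has a variable of influence $\Omega(\mu(\log L)/L)$, and this order cannot be improved for balanced functions. Together with Lemmas 2.1 and 3.1, this gives a coefficient $\Omega((\log L)/L)$. Theorem 3.6 is stronger because it uses the fresh selection made in every subtable.

### 3.3. Hamming balls

A *ball function* takes the value $1$ on a Hamming ball, possibly empty or the whole cube, and $-1$ elsewhere. Its restrictions are again ball functions. A ball function $h$ changes on the same number $J(h)$ of pairs in every direction. For arity $L$ and radius $k$, this number is $\binom{L-1}k$.

**Lemma 3.8.** *Suppose that the twist $g$ of $f$ differs from a ball function $h$ at $e$ vectors. Then every tree $T$ for $f$ has $s(T)\le J(h)+4e$.*

*Proof.* Extend $T$ arbitrarily to a complete tree, which tests all variables on every path. Call its subcubes of arity one the *bottom pairs*. The function $h$ changes on exactly $J(h)$ bottom pairs. This is clear for arity one. In general it follows by induction, because counting in a direction other than the root variable $i$ gives $J(h)=J(hi^0)+J(hi^1)$.

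Call the $e$ vectors *exceptional*. A leaf of $T$ of arity one without an exceptional vector is a bottom pair on which $h$ changes. Such leaves save at most $J(h)$ in total.

A leaf of arity at least two can be partitioned into squares, on each of which $g$ is $\pm$ parity. Since $h$ is nondecreasing or nonincreasing in each variable, each of these squares contains an exceptional vector. Thus, in every leaf of positive arity not yet counted, at least a quarter of the vectors are exceptional. These leaves save at most $4e$. □

**Theorem 3.9.** *Let $k\ge0$ and $V(L,k)\le2^{L-1}$. Among the two-action tables with $d(f)\ge V(L,k)$, the largest cost of a minimum tree and the largest cost of a $\Gamma_A$-tree are both $2^L-1-\binom{L-1}{k}$.*

*Proof.* The upper bound follows from Theorem 3.5, since $\Phi_L$ is nondecreasing on $[0,2^{L-1}]$. For the lower bound, take a twist that is a ball function of radius $k$, and apply Lemma 3.8 with $e=0$. □

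On these last tables $\Gamma_A$ is optimal. The sharpness of Theorem 3.6 therefore needs a different construction.

## 4. Worst tables for the criteria

### 4.1. The entropy and discriminant criteria

For a nonconstant two-action table, put $\Delta_i=N_1^{i0}-N_1^{i1}$ and $w=N_1/2^L$. If $\eta$ denotes the binary entropy function, then
$$H_i=\frac{\eta(w+\Delta_i/2^L)+\eta(w-\Delta_i/2^L)}2,\qquad \sigma_{Bi}^2=\frac{\Delta_i^2}{2^{L+2}}\Big(\frac1{N_1}+\frac1{N_2}\Big).$$
Since $\eta$ is strictly concave, both criteria select exactly the variables with largest $|\Delta_i|$. We now remove the ties from Example 4.9 of [MiO90].

**Example 4.1.** Let $L\ge4$. Start from the parity of $x_2,\dots,x_L$, for which all $\Delta_i$ vanish. Reverse the action at three vectors with $x_1=0$. Their remaining coordinates are
$$00\dots0,\qquad 110\dots0,\qquad \begin{cases}001\dots1&\text{if $L-1$ is even},\\ 011\dots1&\text{if $L-1$ is odd}.\end{cases}$$
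All three have even weight, and no variable other than $1$ is constant on them. Hence $|\Delta_1|=3$ and $|\Delta_i|=1$ for $i>1$, so both criteria must select variable $1$.

The two resulting subtables have $d\le3$ and $d=0$. By Lemma 2.1 the tree saves at most $6$. On the other hand, $S(f)\ge I_1=2^{L-1}-3$ by Lemma 3.1.

This proves the following.

**Theorem 4.2.** *For $L\ge4$ and $K\ge2$, both $\rho_H^+(L,K)$ and $\rho_D^+(L,K)$ are at most $6/(2^{L-1}-3)$.*

### 4.2. The activity criterion with three actions

**Example 4.3.** Let $L$ be large. Call $q=\lceil3\log_2L\rceil$ of the variables *address* variables and the others *data* variables. Greedy packing gives a code in $\{0,1\}^q$ with minimum distance at least $4$ and at least $2^q/(q+1)^3\ge L^2$ words. We form a set $W$ from the following pieces, using a different codeword for each piece.

* For each data variable $j$, take $L$ pairs $\{(w,0),(w,\mathbf e_j)\}$, where $w$ is a codeword and $\mathbf e_j$ is the unit data vector.
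* Take $L+1$ stars $\{(w',0):\operatorname{dist}(w',w)\le1\}$, where $w$ is a codeword.

This uses $L(L-q)+L+1\le L^2$ codewords. Give the vectors of $W$ a third action, and give each other vector the first or second action according to its parity. Different pieces are not adjacent, so the inactive pairs are exactly the pairs inside a piece.

Test the address first. If it is a codeword assigned to $j$, test all the data variables other than $j$ next. This shows that $S(f)\ge L(L-q)$.

Now suppose that only data variables have been fixed, all to $0$. Each free data variable has $L$ inactive pairs, and each address variable has $L+1$. Thus $\Gamma_A$ selects a data variable as long as one remains. Its $1$-side contains no inactive pair and saves nothing. When all data variables are $0$, the only constant subtables of positive arity are pairs that contain the centre of a star. Hence every $\Gamma_A$-tree saves at most $L+1$.

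Combining this with Theorem 3.2, we obtain:

**Theorem 4.4.** *For all sufficiently large $L$ and all $K\ge3$,*
$$\frac1{L-1}\le\rho_A^-(L,K)\le\rho_A^+(L,K)\le\frac{L+1}{L\,(L-\lceil3\log_2L\rceil)}.$$

### 4.3. A walk that forces the order of selection

For the rest of Section 4 the variables take the values $\pm1$, and $\chi$ is their product. We construct twists that have nearly the influences of a ball function, but contain freely chosen signs. In Section 4.4 these signs will hide a large saving.

Let $n\ge1$ be odd, let $r\ge4$ be even, and fix signs $c=(c_0,\dots,c_{n-1})$. The variables $x_1,\dots,x_n$ drive the walk
$$B_{t+1}=B_t+\sigma_t(B_t)\,x_{t+1},\qquad \sigma_t(b)=\begin{cases}\operatorname{sgn}b&(b\ne0),\\ c_t&(b=0).\end{cases}$$
A *state* is a pair of integers $(t,b)$ with $0\le t\le n$ and $b\equiv t\pmod2$. The walk may be started from any state $B_t=b$. It has three properties.

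1. For uniformly random $x$, its increments are independent uniform signs, because $\sigma_t(B_t)$ depends only on earlier variables.
2. Two walks started at the same time and driven by the same $x$ keep their weak order. Indeed, their difference is even, changes by at most $2$ in a step, and stays $0$ once it is $0$.
3. $|B_{t+1}|$ equals $|B_t|+x_{t+1}$ if $B_t\ne0$, and equals $1$ otherwise. So the absolute values do not depend on $c$.

Take $r$ further variables $z_1,\dots,z_r$. For the walk started from $(t,b)$, put
$$h_{t,b}=\operatorname{sgn}(B_n+z_1+\dots+z_r).$$
The sum is odd, so it is never zero. The function $h_{t,b}$ has the $m=n-t+r$ variables $x_{t+1},\dots,x_n,z_1,\dots,z_r$.

Call an input *exceptional* if $B_n=z_1=\dots=z_r$. Let $g_{t,b}$ be obtained from $h_{t,b}$ by reversing its value at the exceptional inputs, and let $e(t,b)$ be their number. This small change serves to break ties.

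Write $Y_j$ for a sum of $j$ independent uniform signs, and put
$$u(t,b)=\Pr[b+Y_{m-1}=0].$$
For $t<n$, the number $u(t,b)$ is the mean of the two numbers $u(t+1,b\pm1)$, and $e(t,b)$ is the sum of the two numbers $e(t+1,b\pm1)$.

**Lemma 4.5.** *Every variable of $h_{t,b}$ has influence $u(t,b)$. In $g_{t,b}$, every $z_j$ has maximum influence.*

*Proof.* For $z_j$ the first assertion follows from property 1. By property 2 we have $h_{t+1,b-1}\le h_{t+1,b+1}$. Hence the influence of $x_{t+1}$ is
$$\Pr[b+1+Y_{m-1}>0]-\Pr[b-1+Y_{m-1}>0]=u(t,b),$$
where we used that $b+Y_{m-1}$ is even. For a later $x_j$, average over $x_{t+1}$ and use downward induction on $t$.

In any direction, the reversal raises the number of pairs on which the function changes by at most $e(t,b)$. In direction $z_j$ it raises this number by exactly $e(t,b)$. This is because the $z_j$-neighbour of an exceptional input is not exceptional and has the same value of $h_{t,b}$. □

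Call a state $(t,b)$ with $t\le n-2$ a *fork* if $\sigma_{t+1}(b-1)\ne\sigma_{t+1}(b+1)$. This requires $|b|\le1$.

**Lemma 4.6.** *Let $t\le n-2$. In $g_{t,b}$ we have $\mathrm{Inf}_{x_{t+1}}\le\mathrm{Inf}_{x_{t+2}}$. The inequality is strict if $(t,b)$ is a fork.*

*Proof.* Put $\delta(a,a')=\Pr[g_{t+2,a}\ne g_{t+2,a'}]$. Then
$$\mathrm{Inf}_{x_{t+2}}=\tfrac12\big(\delta(b-2,b)+\delta(b,b+2)\big).$$
If $(t,b)$ is not a fork, the walks at $b-1$ and $b+1$ move in the same direction under $x_{t+2}$. Hence $\mathrm{Inf}_{x_{t+1}}$ has the same value.

At a fork these walks move either to $b,b$ or to $b-2,b+2$. Hence $\mathrm{Inf}_{x_{t+1}}=\frac12\delta(b-2,b+2)$, and
$$\mathrm{Inf}_{x_{t+2}}-\mathrm{Inf}_{x_{t+1}}=\Pr[\,g_{t+2,b-2}=g_{t+2,b+2}\ne g_{t+2,b}\,].\tag{2}$$
It remains to exhibit one input in this event. Observe that the two inputs $+1,-1$ return a walk from a nonzero position to that position.

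* If $b=\pm1$, then $n-t-2$ is even. Repeat $+1,-1$. The three walks end at $b-2$, $b$, $b+2$.
* If $b=0$, then $n-t-2$ is odd. Use $+1$ once and then repeat $+1,-1$. The three walks end at $-3$, $c_{t+2}$, $3$.

In both cases the middle walk ends at some $\lambda=\pm1$. The outer walks end at positions different from $\lambda$ and of absolute value at most $3$. Set every $z_j=\lambda$. Since $r\ge4$, all three values of $h$ equal $\lambda$, and the input is exceptional only for the middle walk. So (2) is positive. □

**Lemma 4.7.** *Every $\Gamma_A$-tree for the table with twist $g_{t,b}$ saves at most $2^{m-1}u(t,b)+4e(t,b)$.*

*Proof.* We use downward induction on $t$. Let $k\ge t$ be the first time at which a fork can be reached from $(t,b)$. If none can be reached, put $k=n-1$.

For $t\le j\le k$, the function $\sigma_j$ has a single value $\varepsilon_j$ on the positions reachable at time $j$. For $j=t$ this is trivial. For $j>t$, two consecutive reachable positions have the form $b'\pm1$, where $(j-1,b')$ is reachable and hence is not a fork. Therefore
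$$B_{k+1}=b+\sum_{j=t}^{k}\varepsilon_jx_{j+1}.\tag{3}$$

Suppose first that no fork can be reached. This includes the cases $t\ge n-1$. Then (3) expresses $B_n$, so $h_{t,b}$ is a ball function. Lemmas 3.8 and 4.5 give the assertion.

Suppose next that a fork can be reached. For each $j$ with $t\le j\le n-2$, average Lemma 4.6 over the position at time $j$. Together with Lemma 4.5, this gives, in $g_{t,b}$ and for every $l$,
$$\mathrm{Inf}_{x_{t+1}}\le\dots\le\mathrm{Inf}_{x_{k+1}}<\mathrm{Inf}_{x_{k+2}}\le\dots\le\mathrm{Inf}_{x_n}\le\mathrm{Inf}_{z_l}.$$
The influences are not all equal, so the table is not constant. The criterion must select one of $x_{t+1},\dots,x_{k+1}$.

By (3), $g_{t,b}$ is symmetric in $\varepsilon_tx_{t+1},\dots,\varepsilon_kx_{k+1}$. Thus, whichever of these variables is selected, the two subtables have twists $g_{t+1,b-1}$ and $g_{t+1,b+1}$, up to renaming variables, negating variables and exchanging the actions. These operations preserve $\Gamma_A$-trees and savings. The two inductive bounds add up to the required one. □

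### 4.4. The activity criterion with two actions

Let $L$ be large. Let $n$ be the largest odd integer not exceeding $L-L^{3/4}$, and put $r=2\lceil\log_2L\rceil$. Call the remaining $L-n-r$ variables the *data* variables $y$. Start the walk at $B_0=0$.

Put $p_i=\binom{2i}{i}4^{-i}$, $\nu=(n-1)/2$ and
$$u:=u(0,0)=p_{\nu+r/2}=(1+o(1))\sqrt{2/(\pi L)}.$$
Let $\tau$ be the last time at which the walk is at $0$. By property 3, both $\tau$ and $|B_n|$ depend on $x$ alone, and
$$B_n=c_\tau\,x_{\tau+1}\,|B_n|.\tag{4}$$

By property 1, the arcsine law for last visits [Fel68, Section III.4] applies. It states that
$$\Pr[\tau=2i]=p_i\,p_{\nu-i}\qquad(0\le i\le\nu).$$
The ratio $p_{i+1}/p_i=(2i+1)/(2i+2)$ increases with $i$. Hence for $1\le i\le\nu-1$ this probability is at most $p_1p_{\nu-1}=p_{\nu-1}/2$, which is at most $3u/4$ for large $L$.

Partition the times $2,4,\dots,n-3$ into *classes* as follows. Start with singletons, and merge two classes whenever $\tau$ lies in their union with probability at most $3u/4$. At the end, every class has probability at most $3u/4$, and at most one has probability at most $3u/8$. So there are $O(\sqrt L)$ classes.

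Divide the data variables as evenly as possible into *blocks*, one for each class. Every block has at least $\kappa$ variables, where $\kappa=\Omega(L^{1/4})$. For $t$ in a class, let $c_t(y)$ be the product of the variables in its block. For all other $t$, let $c_t(y)=1$.

Finally, let $g(x,y,z)$ be $g_{0,0}(x,z)$ formed with the signs $c(y)$, and put $f=\chi g$.

**Lemma 4.8.** *This table has $S(f)=(1-o(1))2^L$.*

*Proof.* Test all of $x$ and $z$ first. With probability at least $1-2p_\nu-O(r/\sqrt n)=1-o(1)$, we have $\tau\notin\{0,n-1\}$ and $|B_n|>r$. In that case (4) gives $g=c_\tau(y)\,x_{\tau+1}$.

The factor $c_\tau(y)$ cancels the corresponding factors of $\chi$. So the subtable does not depend on the block belonging to $\tau$. Testing the other data variables leads to leaves of arity at least $\kappa$. The saving is therefore at least $(1-o(1))(1-2^{-\kappa})2^L$. □

**Lemma 4.9.** *For large $L$, every $\Gamma_A$-tree for this table saves at most $(u/2+4L^{-2})\,2^L$.*

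*Proof.* Consider a subtable in which only data variables are fixed and at least one data variable is free. By (4), negating a data variable can change $g$ only if $\tau$ lies in the class of its block. Hence its influence is at most $3u/4$.

For each $y$, at most a fraction $2^{-r}\le L^{-2}$ of the inputs $(x,z)$ are exceptional. By Lemma 4.5, every variable in $x$ or $z$ therefore has influence at least $u-2L^{-2}>3u/4$.

Thus the subtable is not constant, and $\Gamma_A$ selects a data variable. So all data variables are tested first. Each resulting subtable has twist $\pm g_{0,0}$ for some signs $c$. By Lemma 4.7 the total saving is at most
$$2^{L-n-r}\big(2^{n+r-1}u+4\cdot2^{n+r}L^{-2}\big).\qquad\square$$

Theorem 3.6 and Lemmas 4.8 and 4.9 together give our main result.

**Theorem 4.10.** *As $L\to\infty$, both $\rho_A^-(L,2)$ and $\rho_A^+(L,2)$ equal*
$$\frac{1+o(1)}{\sqrt{2\pi L}}.$$

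## 5. Discussions and Conclusions

Measured by the saving it guarantees on completely specified tables, the activity criterion is exponentially better than the entropy and discriminant criteria. Its coefficient is asymptotically $1/\sqrt{2\pi L}$ for two actions and $1/L$ for three or more. No rule for breaking ties improves these leading terms. In particular, it does not help to use $\Gamma_H$ or $\Gamma_D$ for that purpose.

The proof shows why two actions are special. Dividing by a variable with few inactive pairs can change the density of the twist only slightly. A table far from parity therefore either has many inactive pairs already, or passes its distance on to both subtables. With three actions, many tables other than parity have no inactive pair, and this constraint disappears.

These results concern savings in the worst case. They give no useful bound on the ratio of costs, which can be exponential [BLT20], and they do not account for the averages measured in [MiO90]. We have not treated partial tables or unequal test costs. We leave open whether a VSM using $O(L^22^L)$ operations can secure a constant fraction of the optimum saving.
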